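# The Worst-Case Complexity of Real-Time-A\*

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Korf's completeness theorem says that Real-Time-A\* (RTA\*) eventually reaches a goal in a finite problem space, but not how soon. We strengthen it to explicit bounds for all positive edge costs, all finite heuristics, and all ways of breaking ties. For unit costs and $n$ states we also give matching lower bounds. On undirected graphs with admissible heuristics, the worst case is $\Theta(n^2)$ moves. On directed graphs with consistent heuristics, it is $2^{\Theta(n)}$, and it is $\Theta(n^{\lfloor D/2\rfloor+1})$ if every state is within a fixed distance $D\ge4$ of a goal. The directed bounds assume that a state with one successor stores its only estimate. If it stores infinity, completeness fails. Finally, with unfavorable tie-breaking, RTA\* can make $n^{2-\varepsilon}$ moves on undirected graphs where its learning version makes $O(n)$.

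## 1. Introduction

A real-time search algorithm must act before it has a complete plan. Some of its moves will be mistakes, and it pays for all of them. The first thing to ask of such an algorithm is that it reach a goal. The second is how far it may travel on the way.

### 1.1. RTA\* and LRTA\*

Korf [1] introduced two algorithms for this setting. Both keep one value per state, score each successor by its value plus the cost of the edge to it, and move to a successor with the best score. RTA\* stores the second best score at the state it leaves. Learning-RTA\* (LRTA\*) stores the best.

Theorem 1 of [1] states that RTA\* reaches a goal if the space is finite, costs are positive, heuristic values are finite, and every state has a path to a goal. The proof excludes an infinite run by contradiction and gives no bound.

### 1.2. Known bounds

LRTA\* is now well understood. With unit costs and an admissible heuristic it makes $O(n^2)$ moves, and $O(nD)$ if every state is within distance $D$ of a goal [2–4]. The proof charges moves to increases of the stored values, which never exceed the true distances.

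Analyses of weighted and backtracking variants similarly keep the values below a fixed multiple of those distances [5–7]. Thorpe's HLRTA\* uses second best scores, but stores additional information in order to remain admissible [8,9]. There are also lower bounds on revisits by LRTA\*-like algorithms [10], and general frameworks for proving completeness [11].

These bounds do not apply to RTA\*, whose values can exceed the true distances by an arbitrarily large factor. We know of no earlier bound on its travel in general graphs. Its resemblance to LRTA\* settles nothing, since the equally similar Node Counting rule takes superpolynomial time on some undirected graphs [12].

### 1.3. Quantitative completeness

Our aim is to replace Korf's completeness theorem by a sharp quantitative one. Theorems 1 and 4 give upper bounds for general costs and heuristics, and Theorems 2, 3 and 5 give lower bounds. For unit costs, consistent heuristics, and worst-case tie-breaking, the numbers of moves are as follows.

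| Problem space | LRTA\* (known) | RTA\* (this paper) |
|---|---|---|
| Undirected | $O(n^2)$ | $\Theta(n^2)$ |
| Undirected, $D\le 5r+2$, fixed $r\ge1$ | $O(n)$ | $\Omega(n^{2-1/(r+1)})$ |
| Directed | $O(n^2)$ | $2^{\Theta(n)}$ |
| Directed, fixed $D\ge4$ | $O(n)$ | $\Theta(n^{\lfloor D/2\rfloor+1})$ |

## 2. Stored Values and Travel

A problem space is a directed graph on $n$ states, without loops or parallel edges, in which every state has a path to a goal. Edge costs satisfy $0<\delta\le k(x,y)\le\kappa$. The *radius* $D$ is the least number such that every state can reach a goal in at most $D$ edges.

The initial heuristic $h_0$ takes values in $[0,H]$. Nonnegativity is no restriction, since adding a constant changes no decision. The heuristic is *admissible* if it never exceeds the cost of reaching a goal. It is *consistent* if it vanishes at goals and $h_0(x)\le k(x,y)+h_0(y)$ on every edge. As in [1], lookahead is regarded as part of $h_0$.

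The second best score is undefined at a state with one successor. Unless we say otherwise, such a state stores its only score. The alternative is to store infinity.

Move $t$, for $t\ge 0$, goes from $x_t$ to $x_{t+1}$ at cost $k_t$, and the run ends at the first goal. Let $h_t$ be the table of values before move $t$. Write $a_t=h_t(x_t)$ for the value found at $x_t$, $b_t=h_{t+1}(x_t)$ for the value left there, and $f_t=k_t+a_{t+1}$ for the best score. Then $f_t\le b_t$, and

$$f_t\le k(x_t,z)+h_t(z)\quad\text{for every successor } z \text{ of } x_t, \tag{1}$$

$$b_t\le k(x_t,z)+h_t(z)\quad\text{for every successor } z\ne x_{t+1}. \tag{2}$$

We begin with a truncated form of the potential argument of [2,3]. For a bounded nondecreasing function $\varphi$ on $[0,\infty]$, put $\Phi_t=\sum_{v\ne x_t}\varphi(h_t(v))$. A move adds one term to this sum and removes another, so

$$\Phi_{t+1}-\Phi_t=\varphi(b_t)-\varphi(a_{t+1})\ge0. \tag{3}$$

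**Lemma 1.** *If $f_t\le B$ for every move, then the run reaches a goal at total cost at most $(n-1)B$.*

**Proof.** Take $\varphi(\alpha)=\min(\alpha,B)$. By (3), move $t$ increases $\Phi$ by at least $f_t-a_{t+1}=k_t\ge\delta$. But $\Phi$ always lies between $0$ and $(n-1)B$. □

We also need to limit how far a value can fall. Put $\Delta=0$ if $h_0$ is consistent, and $\Delta=H$ otherwise.

**Lemma 2.** *If $t\le t'$, then $h_{t'}(v)\ge h_t(v)-\Delta$ for every state $v$.*

**Proof.** Let $F_v(h)$ be the value that would be stored at $v$ given the table $h$. It is nondecreasing in $h$, and $F_v(h-\Delta)=F_v(h)-\Delta$. Assume the statement up to time $t'$, and consider the next value written, $F_v(h_{t'})$. By induction it is at least $F_v(h_t)-\Delta$ for all $t\le t'$. This covers every value previously written at $v$.

It remains to compare it with $h_0(v)$. If $h_0$ is consistent, then $F_v(h_{t'})\ge F_v(h_0)\ge h_0(v)$. Otherwise $F_v(h_{t'})\ge0\ge h_0(v)-H$. □

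With a consistent heuristic, therefore, values never decrease. If in addition the costs are one, then any state $v$ with distinct successors $y$ and $y'$ always satisfies

$$h_t(v)\le1+\max(h_t(y),h_t(y')). \tag{4}$$

This holds initially by consistency and after each update of $v$ by (2), and its right side never decreases.

## 3. Undirected Problem Spaces

### 3.1. Efficiency of RTA\*

What keeps the best score small when the stored values can be inflated? A shortest path to the goal is of no help, since RTA\* may block it with a large value. However, a state on a path can be inflated relative to the next state only when the problem solver moves to that next state, and then the inflated state is no longer needed. If the problem solver leaves the path instead, the way back remains open. We therefore let the path change during the run.

Let $L$ be the greatest cost of a simple path ending at a goal. Choose a simple path $P$ from the initial state to a goal. Choose $E\ge0$ so that, for every $v$ on $P$, the value $h_0(v)$ exceeds the remaining cost of $P$ by at most $E$. We may always take $E=H$, and for an admissible heuristic we may take $E=0$.

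**Theorem 1.** *If every edge has a reverse edge, then RTA\* reaches a goal at total cost at most $(n-1)(L+E)$, however ties are broken. This holds under either convention for states with one successor. In particular, with unit costs and an admissible heuristic, it makes at most $(n-1)^2$ moves.*

**Proof.** We maintain a simple path $P_t$ from $x_t$ to a goal such that

$$h_t(v)\le E+c_t(v)\quad\text{for all } v\ne x_t \text{ on } P_t,$$

where $c_t(v)$ is the cost of $P_t$ from $v$ onward. Start with $P_0=P$.

Suppose $x_t$ is not a goal, and let $z$ be the next state on $P_t$. By (1),

$$f_t\le k(x_t,z)+h_t(z)\le E+c_t(x_t)\le E+L. \tag{5}$$

If $x_{t+1}$ lies on $P_t$, let $P_{t+1}$ be the part of $P_t$ beginning there. It omits $x_t$, so none of its values has changed.

Otherwise, form $P_{t+1}$ by putting the edge from $x_{t+1}$ to $x_t$ in front of $P_t$. This path is simple, and the only new condition concerns $x_t$. Since $x_{t+1}\ne z$, inequalities (2) and (5) give $b_t\le E+c_t(x_t)$, as required.

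Thus (5) holds for every move, and Lemma 1 applies. □

The proof allows an edge and its reverse to have different costs. It also applies to any rule that stores a value between the best and second best scores.

### 3.2. Tightness of the bound

The next result shows that the worst case is at least $n^2/4-O(n)$. When $L$ is large but small compared with $n$, even the leading constant in Theorem 1 is exact.

**Theorem 2.** *For all integers $n>L\ge6$, there is an undirected unit-cost space with these parameters, and a consistent heuristic, on which RTA\* makes at least $(n-L)(L-4)$ moves, however ties are broken.*

**Proof.** Put $\ell=L-4$ and $p=n-L+1$. Take a path $v_0,\dots,v_\ell$, with $v_0$ the goal. Add two states $X$ and $Y$, join both to each of $p$ *middle* states, and join $X$ to $v_\ell$. There are $n$ states, and the longest simple path to the goal has $L$ edges. Let $h_0(v_1)=1$, let all other values be zero, and start at $v_2$.

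The problem solver walks to $X$, writing $i$ at $v_i$. It cannot return to $v_\ell$ until every middle value is at least $\ell$. Each visit to a middle state takes two moves and selects a smallest middle value. If $\sigma$ is the second smallest, then $X$ and $Y$ have values at most $\sigma+1$ by (4), so the visit writes at most $\sigma+2$.

Define a nondecreasing sequence by $\mu_1=\dots=\mu_p=0$ and $\mu_{i+p}=\mu_{i+1}+2$ for $i\ge1$. By induction, after $i$ visits the $j$th smallest middle value is at most $\mu_{i+j}$. Since $\mu_{i+1}\le2i/(p-1)$, at least $(p-1)\ell/2$ visits are needed. □

### 3.3. Spaces of small radius

Can the longest path in Theorem 1 be replaced by the radius, as it can for LRTA\*? It cannot. In the following construction, the problem solver repeatedly climbs a growing ramp and drops from it through shortcuts. Each drop inflates the shortcut, so the ramp keeps rising although all of it is close to the goal.

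**Theorem 3.** *For all integers $q\ge2$ and $r\ge1$, there is an undirected unit-cost space with $n=\Theta(rq^{r+1})$ states, radius at most $5r+2$, and a consistent heuristic, on which some way of breaking ties makes RTA\* take $\Omega(n^2/(qr))$ moves. The implied constants are absolute.*

**Proof.** Number the nodes of a complete $q$-ary tree of height $r$ as $1,\dots,M$ in postorder. Let $\pi(j)$ be the parent of $j$. Let $\lambda_j$ be twice the height of $j$, where leaves have height zero. For $j<M$, let $W_j\ge1$ be the number of nodes $i$ with $i\le j<\pi(i)$. The space and its initial values are as follows.

- Each node $j$ has a *cell* of five states: a *hub* $z_j$ and states $u_j,y_j,y'_j,v_j$. Both $u_j$ and $v_j$ are joined to $z_j,y_j,y'_j$, and $y_j$ is joined to $y'_j$. The value of $u_j$ is $\lambda_j$, that of $v_j$ is $\lambda_j+2$, and the other three are $\lambda_j+1$.
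- Each $j<M$ has a *gate* $w_j$, joined to $z_j$, $y_j$ and $z_{\pi(j)}$. Its value is $\lambda_j+2=\lambda_{\pi(j)}$.
- For each $j<M$ there are $W_j$ internally disjoint paths, called *links*, from $z_{j+1}$ to $z_j$. The interior states of a link have values $\lambda_{j+1},\lambda_{j+1}+1,\dots,\lambda_j+2$, in that order. This list is nonempty because the numbering is in postorder.
- A path with values $2r,2r-1,\dots,0$ hangs from $z_M$. Its last state is the goal.

Adjacent values differ by at most one, so the heuristic is consistent. Every hub is within $4r+1$ edges of the goal, and every cell, gate or link state is within $r+1$ edges of a hub. This gives the bound on the radius.

We construct a run in periods $e=2,\dots,M$, each beginning and ending at $z_1$. Put $\lambda_j(e)=\lambda_j+2\max(e-j,0)$. The invariant at the start of period $e$ is:

- each cell $j<e$ has been raised uniformly by $2(e-1-j)$;
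- each link from $z_j$ to $z_{j-1}$, for $j\le e$, has been raised uniformly by $2(e-j)$;
- each gate $w_j$ with $j<e$ has value $\lambda_j(e)$;
- all other values are initial.

This is true for $e=2$. It implies that, throughout the period, every outside neighbor of cell $j$ has value at least $\lambda_j(e)$. For the gate of a child $i<e$ this uses

$$\lambda_i(e)\ge\lambda_{\pi(i)}(e)\qquad(i<e), \tag{6}$$

which follows from $\pi(i)\ge i+1$. For the other neighbors it is immediate from the invariant, since values never decrease.

Before first leaving a cell $j<e$ in the period, the problem solver makes the circuit $z_j,u_j,y_j,y'_j,v_j,z_j$. Write $\lambda=\lambda_j(e)-2$. All outside neighbors have values at least $\lambda+2$, so each of the five moves goes to a best successor. They write, in order,

$$\lambda+3,\quad\lambda+2,\quad\lambda+3,\quad\lambda+3,\quad\lambda+4.$$

The whole cell thus rises by two. After this circuit, or without it if $j\ge e$, the state $u_j$ has value $\lambda_j(e)$ and the hub has value $\lambda_j(e)+1$. The problem solver may then leave the hub for any outside neighbor of value $\lambda_j(e)$, and doing so does not change the value of the hub. Three kinds of passage are available.

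1. *Along a link from $z_j$ to $z_{j-1}$, where $j\le e$, if it is unused in this period.* Its values run from $\lambda_j(e)$ to $\lambda_{j-1}(e)$. At a state of value $\alpha$, the state just left has value $\alpha+1$, and the next has value at most $\alpha+1$. The problem solver may continue, and writes $\alpha+2$.
2. *Up through $w_j$, where $j<e$, if it is unused in this period.* The gate has value $\lambda_j(e)$. Both $z_j$ and $y_j$ have value $\lambda_j(e)+1$, and by (6) the value of $z_{\pi(j)}$ is no greater. The problem solver may move there, and the gate rises by two.
3. *Down from $z_{\pi(j)}$ through $w_j$, where $j\ge e$.* The gate has value $\lambda_{\pi(j)}$, and both $z_j$ and $y_j$ have value $\lambda_j+1$. The problem solver may move to $z_j$, and no value changes.

Form a directed multigraph on $\{1,\dots,e\}$ with $W_j$ arcs from $j+1$ to $j$, and one arc from $j$ to $\min(\pi(j),e)$, for each $j<e$. Every arc can be realized by these passages. Indeed, if $j<e<\pi(j)$, then $e$ is a descendant of $\pi(j)$, so a passage of the second kind can be followed by passages of the third kind down to $z_e$.

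Exactly $W_j$ arcs cross the cut between $j$ and $j+1$ in each direction. Hence every node has equal in-degree and out-degree. The multigraph is connected, so it has an Euler circuit from node 1. Following this circuit establishes the invariant for the next period.

It remains to count. A node counted by $W_j$ is a child of an ancestor of $j$, so $W_j\le qr$. If $j$ is a leaf, $W_j$ is at least the sum of the digits of its base-$q$ address. Since $M\le2q^r$,

$$\sum_jW_j\ge q^r\,r(q-1)/2\ge Mqr/8.$$

A link from $z_{j+1}$ to $z_j$ has at most $\lambda_j+3$ interior states, and $\sum_j(\lambda_j+3)=O(M)$. Therefore $n=\Theta(Mqr)$.

Each such link is traversed $M-j$ times. The indices with $M-j<M/16$ contribute at most $Mqr/16$ to $\sum_jW_j$. The run thus has at least $M^2qr/256=\Omega(n^2/(qr))$ moves. □

For fixed $r$ this is $\Omega(n^{2-1/(r+1)})$ moves, against $O(n)$ for LRTA\*. For $q=2$ it is $\Omega(n^2/\log n)$, against $O(n\log n)$.

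## 4. Directed Problem Spaces

### 4.1. States with one successor

With one-way edges, it matters what is stored when there is no second best score. Take a directed path $s,u,v,g$, where $g$ is the goal. Add three states with edges to one another and to $s$, and an edge from $u$ to one of them. Let all costs be one, let $h_0(v)=1$, and let all other values be zero. All the hypotheses of Korf's theorem hold.

Suppose RTA\* starts at $s$ and stores infinity there. From $u$ it enters the triangle. Every state of the triangle always has two successors of finite value, so the problem solver never leaves.

For the rest of this section, a state with one successor stores its only score. A move then writes at most $\kappa$ more than the largest value in the table.

### 4.2. Efficiency of RTA\*

How high can the values rise while the problem solver avoids the goal? States one edge from a goal keep small values. Every visit to a state two edges away therefore sends the problem solver to a small value, and there are only a limited number of ways to climb back. Between such visits, it avoids a larger set that is two edges closer to every state. This suggests an induction that removes two units of radius at a time.

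Put $\rho=1+\lceil\Delta/\delta\rceil$ and

$$G_r(j)=(4\kappa+2\Delta)\,\rho^r\binom{j+r}{r}.$$

**Lemma 3.** *Let $Z$ be a set that every state can reach in at most $d$ edges, and let $r=\lfloor d/2\rfloor$. Let $I$ be a finite sequence of consecutive moves, none of which starts or ends in $Z$. Suppose that all values are at most $m$ when $I$ begins, and that at most $j$ states receive values above $m$ during $I$. Then every value written during $I$ is at most $m+G_r(j)-2\kappa$.*

**Proof.** Values in $Z$ do not change during $I$, and no state of $Z$ is chosen. By (2), every state with a successor in $Z$ has value at most $m+\kappa$ throughout. This proves the case $r=0$.

Let $r\ge1$ and put $\theta=m+2\kappa$. Let $Z'$ be the set of states that can reach $Z$ in at most two edges. Every state can reach $Z'$ in at most $d-2$ edges. By (1), a move of $I$ starting in $Z'$ enters a state of value at most $\theta$.

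Cut $I$ into *pieces* after every move that starts in $Z'$. Each piece begins at a state of value at most $\theta$, and only its last two moves can start or end in $Z'$. Call a piece *high* if it writes a value above $\theta+\Delta$.

Let $S$ be the set of states receiving values above $m$ during $I$. Suppose a piece begins at time $\tau$, and the states of some set $U\subseteq S$ have values above $\theta+\Delta$ from time $\tau$ onward. We claim that at most $\rho(j-|U|)$ high pieces begin at or after $\tau$.

In each such piece, consider the first move $t$ with $b_t>\theta+\Delta$. There are two cases.

- Suppose $a_t\le\theta$. Then $x_t\in S\setminus U$. By Lemma 2, its value stays above $\theta$ after this move, so it can play this role only once. There are at most $j-|U|$ pieces of this kind.
- Suppose $a_t>\theta$. Then move $t-1$ belongs to the same piece, and $a_t+\delta\le b_{t-1}\le\theta+\Delta$. Take $\varphi(\alpha)=\min(\max(\alpha-\theta,0),\Delta)$ in (3). Move $t-1$ increases $\Phi$ by at least $\delta$. Now $\Phi$ never decreases and is at most $j\Delta$ during $I$. Also $\Phi_\tau\ge|U|\Delta$, since $x_\tau\notin U$. There are at most $(j-|U|)\Delta/\delta$ pieces of this kind.

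This proves the claim. Taking $U$ empty shows that there are at most $\rho j$ high pieces in all.

Number the high pieces backward, so that the last is piece 1. Suppose $j_i$ states receive values above $\theta+2\Delta$ in piece $i$. By Lemma 2, these states remain above $\theta+\Delta$. Since $i-1$ high pieces follow, the claim gives $i-1\le\rho(j-j_i)$. Thus

$$j_i\le l_i,\qquad\text{where } l_i=j-\lfloor(i-1)/\rho\rfloor.$$

The numbers $l_i$ lie in $\{1,\dots,j\}$, and each occurs at most $\rho$ times.

Let $M$ be the maximum of $\theta+2\Delta$ and all values written so far in $I$. It bounds the whole table, and only high pieces can increase it. Apply the induction hypothesis to piece $i$ without its last two moves, with $Z'$, $d-2$, the current $M$, and $l_i$ in place of $Z$, $d$, $m$, and $j$. The last two moves add at most $2\kappa$, so the piece increases $M$ by at most $G_{r-1}(l_i)$. At the end of $I$,

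$$M\le m+2\kappa+2\Delta+\rho\sum_{l=1}^jG_{r-1}(l).$$

Since $\sum_{l=1}^j\binom{l+r-1}{r-1}=\binom{j+r}{r}-1$, the last term is at most $G_r(j)-(4\kappa+2\Delta)$. The lemma follows. □

**Theorem 4.** *Suppose that states with one successor store their only score. In any problem space of radius $D$, with $r=\lfloor D/2\rfloor$, RTA\* reaches a goal at total cost at most*

$$(n-1)\left(H+(4\kappa+2\Delta)\,\rho^r\binom{n+r}{r}\right),$$

*however ties are broken.*

**Proof.** For any move $t$, apply Lemma 3 to the preceding moves, with $Z$ the set of goals, $m=H$, and $j=n$. All values in $h_t$ are at most $H+G_r(n)-2\kappa$. Hence $f_t\le H+G_r(n)$, and Lemma 1 applies. □

### 4.3. Tightness of the bound

Does every second unit of radius really cost another factor of about $n/r$? We show that it does by making RTA\* operate a counter with $r$ digits. Each digit passes the problem solver to the next only after sending it back a fixed number of times.

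**Theorem 5.** *For all integers $r\ge2$ and $n\ge12r$, there is a directed unit-cost space with $n$ states, radius at most $2r+1$, and a consistent heuristic, on which RTA\* makes at least*

$$\frac n{13}\left(\frac n{3r}\right)^r$$

*moves, however ties are broken. Every non-goal state has at least two successors. The same bound holds at radius at most $2r$ for some way of breaking ties.*

**Proof.** Let $q=\lfloor n/(2r)\rfloor-2\ge4$ and $p=n-1-r(q+2)$. Besides the goal, there are *hubs* $z_1,\dots,z_r$, *gates* $w_1,\dots,w_r$, and *clock* states $c_1,\dots,c_q$, whose subscripts are read modulo $q$. Each hub except $z_1$ has $q$ *lures* of its own. The remaining $p$ states form the *pit*. Put $\gamma=1+(q-1)/(2q)$.

| State | Successors | Initial value |
|---|---|---|
| $z_1$ | $w_1$ and all clock states | $1$ |
| $z_j$, $j\ge2$ | $w_j$ and its own lures | $1$ |
| $w_j$, $j<r$ | $z_{j+1}$, $c_q$ | $2$ |
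| $w_r$ | the goal, $c_q$ | $1$ |
| $c_i$, $1\le i<q$ | $z_1$, $c_{i-1}$ | $i/(2q)$ |
| $c_q$ | $z_1$, $c_{q-1}$ | $\gamma$ |
| lure | $w_1$ and one pit state | $0$ |
| pit state | $z_1$ and all other pit states | $0$ |

With value zero at the goal, this heuristic is consistent. The hub $z_1$ is within $2r$ edges of the goal, and every state is within $2r+1$. The run starts at $z_1$.

A *tick* is a move from $z_1$ to a clock state followed by a move straight back. An *excursion* begins with a move from $z_1$ to $w_1$, and ends at the next arrival at $z_1$ or $w_r$. Put $T_e=\gamma+eq+1$. We prove three statements by simultaneous induction along the run, up to the first arrival at $w_r$.

(a) Every move from $z_1$ to the clock begins a tick, and tick $i$ writes $\gamma+i$ at $c_i$.

(b) Excursion $e$ begins just after tick $eq$ or tick $eq+1$. It leaves at $z_1$ a value $\zeta_e\in\{T_{e-1}+1,\,T_{e-1}+2\}$.

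(c) Excursion $e$ follows $w_1,z_2,w_2,\dots$ until it enters a lure or $w_r$, and writes $T_e$ at each gate it leaves. At a lure it writes $T_e+1$ and enters the pit. It then returns to $z_1$, leaving all pit values at most $\zeta_e+2$.

For (a), the initial clock values increase with the subscript, and all later ones are larger and increase with time. So the $i$th clock state chosen is $c_i$, and at that moment $c_{i-1}$ has value $\gamma+i-1$. By (2), the value just written at $z_1$ is at most $1+(i+1)/(2q)$ if $i\le q-2$, at most $3$ if $i\in\{q-1,q\}$, and at most $\gamma+i-q+2$ if $i>q$. Since $q\ge4$, each bound is less than $\gamma+i-1$. The problem solver therefore returns to $z_1$ and writes $\gamma+i$.

For (b), the first excursion follows tick $q$, because $\gamma<2<\gamma+1$. After tick $i\ge q$, the smallest clock value is $\gamma+i-q+1$. For $e\ge2$, the preceding excursion left $T_{e-1}$ at $w_1$. The smallest clock value equals this when $i=eq$, and first exceeds it when $i=eq+1$. On leaving for $w_1$, the problem solver writes one more than the smallest clock value. This gives (b).

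For (c), the value of $c_q$ during excursion $e$ is $T_e-1$. When a gate $w_j$ with $j<r$ is entered, the value of $z_{j+1}$ is either initial or was written in an earlier excursion. It is therefore at most $T_{e-1}+2<T_e-1$. The problem solver moves to that hub and writes $T_e$.

When a lure is entered, the pit values are zero if $e=1$, and at most $\zeta_{e-1}+2$ otherwise. In both cases they are at most $\zeta_e<T_e$. So the problem solver enters the pit and writes $T_e+1$. By (2), moves within the pit write at most $\zeta_e+1$. By Theorem 4 the problem solver eventually leaves, and its move to $z_1$ writes at most $\zeta_e+2$. This completes the induction.

By (c), whenever a hub $z_j$ with $j\ge2$ chooses a successor other than $w_r$, that successor receives a value greater than those of all the others. The hub therefore chooses its $q$ lures and then its gate, in rotation. It follows that $w_r$ is first reached in excursion $N=(q+1)^{r-1}$. When excursion $N-1$ leaves the pit, the other $p-1$ pit states have values at least $\zeta_{N-1}>(N-2)q$.

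Let $\sigma$ be the second smallest pit value at any moment. By (4), every pit value is at most $\sigma+1$, so a move from a pit state writes at most $\sigma+2$. Such a move increases the sum of the $p-1$ largest pit values by at most two. Since $N\ge5$ and $q\ge4$, the number of moves is at least

$$\frac{(p-1)(N-2)q}{2}\ge\frac{(p-1)(q+1)^r}{5}.$$

Now $p-1\ge n/2-2\ge2n/5$ and $q+1\ge n/(3r)$, which gives the stated bound.

For radius $2r$, replace the goal by one more pit state, and make $w_r$ the goal, with value zero and no successors. Resolve ties at $z_r$ in favor of unused lures. The same argument applies. □

**Corollary.** *Consider unit-cost directed spaces with $n$ states and consistent heuristics, under the convention of Theorem 4 and worst-case tie-breaking. For $4\le D\le n/6$ and $r=\lfloor D/2\rfloor$, the greatest number of moves at radius at most $D$ lies between*

$$\frac n{13}\left(\frac n{3r}\right)^r\qquad\text{and}\qquad5n\left(\frac{5n}r\right)^r.$$

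*With no restriction on the radius it is $2^{\Theta(n)}$. For fixed $D\ge4$ it is $\Theta(n^{\lfloor D/2\rfloor+1})$, and this remains true if the heuristic is only required to be admissible.*

**Proof.** In Theorem 4 we have $\Delta=0$, $\rho=1$, and $H\le D$. For $1\le r\le n/2$, the coefficient $\binom{n+r}r$ is at least $n$, and at most both $(5n/r)^r$ and $2^{3n/2}$. This gives the upper bounds. For an admissible heuristic, $\Delta\le H\le D$, so the additional factors depend only on $D$. The lower bounds follow from Theorem 5, with $r=\lfloor n/12\rfloor$ in the unrestricted case. □

## 5. Conclusions

The completeness of RTA\* can be made quantitative although its stored values are not admissible. If moves can be reversed, some simple path to a goal always remains open. With unit costs and an admissible heuristic, this gives a tight quadratic bound. If moves cannot be reversed, states with one successor need care, and the worst case is exponential even with unit costs and a consistent heuristic. Storing the second best score instead of the best can thus turn a polynomial search into an exponential one.

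Two questions about undirected spaces remain open. We have not determined the exact exponent at a fixed radius, although Theorems 1 and 3 show that it tends to two as the radius grows. We also do not know whether Theorem 3 holds when ties are broken at random.

ACKNOWLEDGEMENT

The potential in Section 2 is adapted from Ishida and Korf [2] and Koenig [3]. The path in Theorem 1 is maintained by loop erasure, as in Lawler's work on random walks [13]. Sending the problem solver back to its start, as in Theorem 5, is the idea of the reset spaces used for other algorithms by Koenig and Simmons [4].
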